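# A Short Proof of the Convergence and Complexity of Inexact Tangential Block Majorization-Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Balzano, Needell and Lyu (2024) showed that tangential Block Majorization-Minimization (tBMM) finds an $\varepsilon$-stationary point of a constrained, nonsmooth, multi-block Riemannian problem in $O(\varepsilon^{-2})$ iterations when the subproblem errors are summable. We give a short, self-contained proof of all three parts of their theorem. It follows one number, the optimal decrease of the surrogate, which controls the descent, the step length and the stationarity measure. No bound on iterates, gradients or subgradients is needed, and one argument covers any number of blocks. We also make explicit the constant that the original statement leaves unspecified, and find its best value in the first complexity bound.

## 1. Introduction

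Consider the block Riemannian optimization problem

$$
\min_{\boldsymbol\theta\in\boldsymbol\Theta=\Theta^{(1)}\times\cdots\times\Theta^{(m)}}\big(f(\boldsymbol\theta):=\varphi(\boldsymbol\theta)+\psi(\boldsymbol\theta)\big).\tag{1}
$$

Each $\Theta^{(i)}$ is a closed subset of a Riemannian manifold $\mathcal M^{(i)}$ of positive dimension, embedded in a Euclidean space. The function $\varphi$ is differentiable in each block, and $\psi$ is convex on the ambient space. The tBMM algorithm visits the blocks cyclically. In each block it approximately minimizes a surrogate $G$ on the tangent space and then retracts. Its convergence guarantee is Theorem 3.1 of Li et al. (2024).

**Motivation: the cost of tracking step lengths.** The original proof shows that the exact minimizer $W$ of $G$ is short, and then carries the optimality condition from $W$ back to the origin. This takes bounded iterates, bounds on gradients and subgradients, and an estimate for the change in the surrogate's gradient. The proof also compares exact with inexact steps, and the retraction with the exponential map.

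**A direct route through the surrogate decrease.** We track $D=G(0)-G(W)$ instead. These numbers are summable along a run with constant step size. Comparing $W$ with a short feasible vector bounds the stationarity measure of the block by

$$
\frac Dt+\frac{Lt}{2}\qquad\text{for every }t\in(0,1].
$$

This bound is affine in $D$, so it can be summed over blocks and iterations before $t$ is chosen.

### 1.1. Related Works

In the Euclidean setting, bounding a criticality measure by a model decrease is the classical Cauchy point argument. See Conn et al. (2000, Ch. 12) for convex constraints and Cartis et al. (2011) for composite objectives. The same comparison underlies the nonconvex Frank–Wolfe analysis of Lacoste-Julien (2016), and our averaging with a fixed $t$ follows the form in Pokutta (2023, Thm. 4.7). Lyu (2020) compares block minimizers with short feasible steps in block coordinate descent. Model decrease is also a standard measure of progress for proximal methods (Tseng & Yun, 2009; Lee & Wright, 2019).

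In the Riemannian setting, Chen et al. (2020) analyze the proximal gradient method on the Stiefel manifold. Our descent estimate, Lemma A.1(a), is their argument as extended by Li et al. (2024), except that we keep $D$ where they substitute a lower bound for it. Smooth block problems are treated by Peng & Vidal (2023) and Li et al. (2023). Xu & Wu (2026) study gradient projection for one smooth block, assuming continuity of the projections onto the lifted constraint sets. We know of no proof of the full tBMM theorem other than the original one.

### 1.2. Our Contributions

The algorithm and the theorem are due to Li et al. (2024), and the comparison technique is classical. We add the following.

1. (Short proof) The comparison applies to the tBMM measure, although that measure evaluates the gradient and the subgradient at different points. The whole theorem then follows from one elementary lemma.
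2. (Explicit constants) Our constants involve no gradient bound. The range of the constant in Theorem 3.1(i) cannot be enlarged.
3. (Variable step sizes) The complexity bounds cover all step sizes in $(0,\alpha]$. The original proof treats the constant step $\alpha$.

### 1.3. Preliminaries and Notations

We write $T_x$ for the tangent space at $x$ and $d$ for the geodesic distance. The map $\operatorname{Proj}_{T_x}$ is the adjoint of the inclusion of $T_x$ in the ambient space. For the induced metric it is the orthogonal projection. A retraction is a smooth map $\operatorname{Rtr}$ from the tangent bundle to the manifold with $\operatorname{Rtr}_x(0)=x$ and $\mathrm D\operatorname{Rtr}_x(0)=\mathrm{id}$. With $r_0$ as in (A2) below, the lifted constraint set at $x\in\Theta^{(i)}$ is

$$
T_x^*:=\{\eta\in T_x:\ \operatorname{Rtr}_x(\eta)\in\Theta^{(i)},\ d(x,\operatorname{Rtr}_x(\eta))\le r_0/2\}.
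$$

It is closed and contains $0$. Given iterates $\boldsymbol\theta_n=[\theta_n^{(1)},\dots,\theta_n^{(m)}]$, put

$$
f_n^{(i)}(\theta):=f(\theta_n^{(1)},\dots,\theta_n^{(i-1)},\theta,\theta_{n-1}^{(i+1)},\dots,\theta_{n-1}^{(m)}),
$$

and define $\varphi_n^{(i)}$ and $\psi_n^{(i)}$ likewise. The Riemannian gradient in block $i$ is $\operatorname{grad}_i$.

We use the standard optimality condition of convex analysis (Rockafellar, 1970, Thms. 23.8, 23.9 and 27.4). Let $g$ be convex and differentiable on $T_x$, and let $h$ be finite and convex on the ambient space. If $W$ minimizes $g+h(x+\cdot)$ over a convex set $K\subseteq T_x$, then some $s\in\operatorname{Proj}_{T_x}\partial h(x+W)$ satisfies

$$
\langle\nabla g(W)+s,\ \eta-W\rangle\ge0\qquad\text{for all }\eta\in K.\tag{2}
$$

## 2. Algorithm

A *tangential surrogate* of a function $h$ at $x$ is a function $g:T_x\to\mathbb R$ with $g\ge h\circ\operatorname{Rtr}_x$ and $g(0)=h(x)$.

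**Algorithm 1** (tBMM; Li et al., 2024). Start from $\boldsymbol\theta_0\in\boldsymbol\Theta$. For $n=1,2,\dots$ and $i=1,\dots,m$, write $x=\theta_{n-1}^{(i)}$ and do the following.

1. Choose a tangential surrogate $\hat g_n^{(i)}$ of $\varphi_n^{(i)}$ at $x$, and set $G_n^{(i)}(\eta):=\hat g_n^{(i)}(\eta)+\psi_n^{(i)}(x+\eta)$.
2. Compute an approximate minimizer $V_n^{(i)}\in T_x^*$ of $G_n^{(i)}$ over $T_x^*$.
3. Choose $\alpha_n^{(i)}\in(0,1]$ by any rule, and set $\theta_n^{(i)}:=\operatorname{Rtr}_x(\alpha_n^{(i)}V_n^{(i)})$.

Under the assumptions below $T_x^*$ is convex, so the iterates stay in $\boldsymbol\Theta$. Also $G_n^{(i)}$ is strongly convex, so it has a unique exact minimizer $W_n^{(i)}$ over $T_x^*$. The *optimality gap* is

$$
\Delta_n:=\max_{1\le i\le m}\Big(G_n^{(i)}(V_n^{(i)})-G_n^{(i)}(W_n^{(i)})\Big).
$$

## 3. Statement of Results

### 3.1. Optimality and Complexity Measures

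For $a\in T_x$, let

$$
\chi_x(a):=-\inf_{\eta\in T_x^*,\ \|\eta\|\le1}\langle a,\eta\rangle .
$$

This function of $a$ is nonnegative and $1$-Lipschitz. Let

$$
s_n^{(i)}\in\operatorname{Proj}_{T_{\theta_{n-1}^{(i)}}}\partial\psi_n^{(i)}\big(\theta_{n-1}^{(i)}+W_n^{(i)}\big)
$$

be any vector satisfying (2) for the subproblem in step 2. With $\hat r:=\min\{r_0,1\}$, the two measures of Li et al. (2024) are

$$
E_n:=\frac1{\hat r}\sum_{i=1}^m\chi_{\theta_{n-1}^{(i)}}\Big(\operatorname{grad}\varphi_n^{(i)}(\theta_{n-1}^{(i)})+s_n^{(i)}\Big),
$$

$$
E_n':=\frac1{\hat r}\sum_{i=1}^m\chi_{\theta_{n-1}^{(i)}}\Big(\operatorname{grad}_i\varphi(\boldsymbol\theta_{n-1})+s_n^{(i)}\Big).
$$

The iterate $\boldsymbol\theta_{n-1}$ is *$\varepsilon$-stationary* if $E_n'\le\varepsilon$. The *iteration complexity* $N_\varepsilon$ of a family of runs is the supremum, over the family, of the first such $n$.

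When $\psi=0$, a point $\boldsymbol\theta\in\boldsymbol\Theta$ is *stationary* if $\langle\operatorname{grad}_if(\boldsymbol\theta),\gamma'(0)\rangle\ge0$ for every $i$ and every smooth curve $\gamma:[0,1]\to\Theta^{(i)}$ starting at $\theta^{(i)}$. Taking $\gamma$ to be a minimizing geodesic gives the condition used by Li et al.

### 3.2. Statement of Results

The assumptions are those of the original theorem.

**(A1)**

- (i) (Objective) Each $\operatorname{grad}_i\varphi$ is continuous on $\boldsymbol\Theta$, and $\psi$ is convex and $L_\psi$-Lipschitz. On $\boldsymbol\Theta$, the function $f$ is bounded below by $f^*$ and has compact sublevel sets.
- (ii) (Inexact computation) $\sum_{n\ge1}\Delta_n<\infty$.
- (iii) (Retraction) $\|\operatorname{Rtr}_x(\eta)-(x+\eta)\|\le M_2\|\eta\|^2$ for all $x\in\Theta^{(i)}$ and $\eta\in T_x$.

**(A2)** There are $\rho,L,r_0>0$ for which the following hold. Here $g$ stands for any $\hat g_n^{(i)}$, which is assumed differentiable, and $\xi,\eta$ are arbitrary vectors in its domain.

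- (i) (Strong convexity) $g(\xi+\eta)\ge g(\xi)+\langle\nabla g(\xi),\eta\rangle+\frac\rho2\|\eta\|^2$.
- (ii) (Restricted smoothness) $|g(\eta)-g(0)-\langle\nabla g(0),\eta\rangle|\le\frac L2\|\eta\|^2$.
- (iii) (Constraints) Each $\Theta^{(i)}$ is geodesically strongly convex. At every $x\in\Theta^{(i)}$, the injectivity radius is at least $r_0$ and $T_x^*$ is convex.

Parts (i) and (ii) of (A2) imply $\rho\le L$.

We call $\varphi$ *jointly smooth* with constant $L'$ if the following holds for all $\boldsymbol\theta\in\boldsymbol\Theta$ and $j\ne i$: replacing $\theta^{(j)}$ by a point $\operatorname{Rtr}_{\theta^{(j)}}(V)\in\Theta^{(j)}$ changes $\operatorname{grad}_i\varphi(\boldsymbol\theta)$ by at most $L'\|V\|$ in norm. Finally, set

$$
\alpha:=\frac{\rho}{\rho+2L_\psi M_2},\qquad M:=f(\boldsymbol\theta_0)-f^*+m\sum_{n\ge1}\Delta_n,\qquad M':=6M+4\alpha m\sum_{n\ge1}\Delta_n,
$$

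$$
w_n:=\min_i\alpha_n^{(i)},\qquad A_N:=\sum_{n=1}^Nw_n,\qquad \kappa:=\Big(\sum_{j=0}^{m-1}j^2\Big)^{1/2}.
$$

For the constant step size $\alpha$, we have $A_N=\alpha N$.

**Theorem 3.1** (Convergence of tBMM). *Assume (A1) and (A2), and run Algorithm 1 with step sizes $\alpha_n^{(i)}\in(0,\alpha]$.*

**(i)** *Let $C\ge(\sqrt m-1)L$. Whenever $A_N\ge\frac{L^2}{(L+C)^2}\frac{2M}{\rho}$,*

$$
\min_{1\le n\le N}E_n\le\frac{L+C}{\hat r}\sqrt{\frac{2M}{\rho A_N}}.
$$

**(ii)** *If $\psi=0$ and $\inf_nw_n>0$, then all limit points of $(\boldsymbol\theta_n)$ are stationary.*

**(iii)** *Let $\varphi$ be jointly smooth, and let $C\ge0$ satisfy $L+C+L'\ge\frac12\sqrt m\,L+\kappa L'$. Whenever $A_N\ge\frac{L^2}{(L+C+L')^2}\frac{M^2}{M'\rho}$ (with $0/0:=0$),*

$$
\min_{1\le n\le N}E_n'\le\frac{2(L+C+L')}{\hat r}\sqrt{\frac{M'}{\rho A_N}}.
$$

*Consequently $N_\varepsilon=O(\varepsilon^{-2})$ for any family of runs on which $M$ is bounded and the step sizes are bounded away from zero.*

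The proof is in Appendix A.

**Remark 3.2** (Comparison with the original statement). For $A_N=\alpha N$, these are the bounds and thresholds of Li et al. (2024, Thm. 3.1), with the same $\alpha$, $M$ and $M'$. Five points in the printed statement need correction or interpretation.

- *Sign.* Their strong convexity inequality is printed with $-\rho/2$. We use $+\rho/2$, as their proof does.
- *Subgradient.* They write $\partial\psi$ without naming an element. We take the one from (2) at the exact minimizer, which is the one their argument uses. An arbitrary element would not do: for $\varphi=0$, $\psi=|\cdot|$ and the constant run at $0\in\mathbb R$, the subgradient $1$ gives a positive measure although $M=0$.
- *Constants.* Their statement contains unspecified constants $C$ and $C'$. Their proof ends with $C'$ in both roles, equal to a gradient bound plus $L_\psi$. For $m=1$ we allow every $C=C'\ge0$, which includes that value. For general $m$ that value can fail, and some dependence on $m$ is necessary (Example 4.1(a)).
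- *Step sizes.* They allow any steps in $(0,\alpha]$, but their proof sets all of them to $\alpha$. Without a lower bound on the steps, the printed conclusions fail (Example 4.1(b)). This is why $A_N$ and $\inf_n w_n$ appear above.
- *Worst case.* Their $N_\varepsilon$ is a supremum over all initial points. Their bound, like ours, controls it when $M$ is bounded. Otherwise it can be infinite (Example 4.1(c)).

## 4. Applications

### 4.1. Block Riemannian Prox-linear Updates

Let $\psi=0$, and suppose that the quadratics

$$
\hat g_n^{(i)}(\eta)=f_n^{(i)}(\theta_{n-1}^{(i)})+\langle\operatorname{grad}f_n^{(i)}(\theta_{n-1}^{(i)}),\eta\rangle+\tfrac\lambda2\|\eta\|^2
$$

are tangential surrogates. Then $\rho=L=\lambda$ and $\alpha=1$, and tBMM with unit steps is inexact block projected Riemannian gradient descent. Under (A1) and (A2), taking $t=\sqrt{2M/(m\lambda N)}$ in inequality (6) of Appendix A gives

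$$
\min_{1\le n\le N}E_n\le\frac1{\hat r}\sqrt{\frac{2m\lambda M}{N}}\qquad\text{for }N\ge\frac{2M}{m\lambda}.\tag{3}
$$

### 4.2. A Quadratic Example

**Example 4.1.** Take $\Theta^{(i)}=\mathcal M^{(i)}=\mathbb R$, $\operatorname{Rtr}_x(\eta)=x+\eta$ and $r_0=2$, so that $T_x^*=[-1,1]$. Let $f=\varphi=\frac12\|\boldsymbol\theta\|^2$ and $f^*=0$. Use the surrogates above with $\lambda=1$, solved exactly. All assumptions hold, with any $L'>0$, and $E_n=E_n'=\sum_i|\theta_{n-1}^{(i)}|$.

**(a)** Use unit steps from $\boldsymbol\theta_0=(b,\dots,b)$, where $0<b\le m^{-1/2}$. Then $M=mb^2/2$, $M'=3mb^2$ and $E_1=E_1'=mb$. The value $N=1$ meets both thresholds for every $C\ge0$, and (3) holds with equality. The bound in (i) holds exactly when $C\ge\sqrt m-1$. The bound in (iii) requires $1+C+L'\ge\sqrt{m/12}$. Yet all gradients along the run have norm at most $\sqrt m\,b$, which can be arbitrarily small.

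**(b)** Let $m=1$, $\theta_0=1$ and $\alpha_n=4^{-n}$. Then $\theta_n=\prod_{k\le n}(1-4^{-k})\ge2/3$. Both measures stay at least $2/3$, and the limit is not stationary.

**(c)** Each coordinate moves by at most $1$ per iteration. Hence the supremum defining $N_\varepsilon$ is infinite when taken over all $\boldsymbol\theta_0\in\mathbb R^m$.

## 5. Conclusion and Limitations

The convergence theorem for tBMM follows from three inequalities for the optimal surrogate decrease. Compactness of sublevel sets plays no role in the proof and serves only to ensure that limit points exist. As in the original theorem, stationarity of limit points is asserted only for $\psi=0$. We do not claim that the dependence on $m$ in part (iii) is optimal.

## References

Cartis, C., Gould, N. I. M., and Toint, Ph. L. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. *SIAM J. Optim.*, 21(4), 2011.

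Chen, S., Ma, S., So, A. M.-C., and Zhang, T. Proximal gradient method for nonsmooth optimization over the Stiefel manifold. *SIAM J. Optim.*, 30(1), 2020.

Conn, A. R., Gould, N. I. M., and Toint, Ph. L. *Trust-Region Methods*. SIAM, 2000.

Lacoste-Julien, S. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

Lee, C.-p. and Wright, S. J. Inexact successive quadratic approximation for regularized optimization. *Comput. Optim. Appl.*, 72, 2019.

Li, Y., Balzano, L., Needell, D., and Lyu, H. Convergence and complexity of block majorization-minimization for constrained block-Riemannian optimization. arXiv:2312.10330, 2023.

Li, Y., Balzano, L., Needell, D., and Lyu, H. Convergence and complexity guarantee for inexact first-order Riemannian optimization algorithms. *ICML*, PMLR 235, 2024. arXiv:2405.03073.

Lyu, H. Convergence and complexity of block coordinate descent with diminishing radius for nonconvex optimization. arXiv:2012.03503, 2020. Later versions are retitled and joint with Y. Li.

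Peng, L. and Vidal, R. Block coordinate descent on smooth manifolds: Convergence theory and twenty-one examples. arXiv:2305.14744, 2023.

Pokutta, S. The Frank-Wolfe algorithm: a short introduction. arXiv:2311.05313, 2023.

Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.

Tseng, P. and Yun, S. A coordinate gradient descent method for nonsmooth separable minimization. *Math. Program.*, 117, 2009.

Xu, C. and Wu, H. Retraction-based gradient projection methods on Riemannian manifolds. arXiv:2609.30885, 2026.

## Appendix A. Convergence Analysis for tBMM

Define the optimal surrogate decreases

$$
D_n^{(i)}:=G_n^{(i)}(0)-G_n^{(i)}(W_n^{(i)})\ge0,\qquad D_n:=\sum_{i=1}^mD_n^{(i)}.
$$

In the lemma we fix $n$ and $i$ and drop these indices. Thus $f,\varphi,\psi$ are the marginal functions, $g=\hat g_n^{(i)}$, $\Delta=\Delta_n$ and $x=\theta_{n-1}^{(i)}$.

**Lemma A.1** (One block update). *Under (A1) and (A2), with $a:=\operatorname{grad}\varphi(x)$:*

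- **(a)** (Descent) $f(\operatorname{Rtr}_x(\tau V))\le f(x)-\tau(D-\Delta)$ *for* $0<\tau\le\alpha$.
- **(b)** (Step length) $\rho\|V\|^2\le4(D+\Delta)$.
- **(c)** (Stationarity) $\chi_x(a+s)\le D/t+Lt/2$ *for* $0<t\le1$.

**Proof.** The function $G$ is $\rho$-strongly convex, and $G(V)\le G(0)-D+\Delta$. So for $\tau\in[0,1]$,

$$
G(\tau V)\le G(0)-\tau(D-\Delta)-\tfrac\rho2\tau(1-\tau)\|V\|^2.\tag{4}
$$

(a) Majorization, the Lipschitz property of $\psi$ and (A1)(iii) give

$$
f(\operatorname{Rtr}_x(\tau V))\le G(\tau V)+L_\psi M_2\tau^2\|V\|^2 .
$$

The condition $\tau\le\alpha$ is equivalent to $L_\psi M_2\tau\le\frac\rho2(1-\tau)$. Now apply (4) and $G(0)=f(x)$.

(b) Since $V/2\in T_x^*$, we have $G(V/2)\ge G(0)-D$. Combine this with (4) at $\tau=1/2$.

(c) The function $g-\varphi\circ\operatorname{Rtr}_x$ attains its minimum at $0$, so $\nabla g(0)=a$. For every $\eta\in T_x^*$,

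$$
\begin{aligned}
\langle a+s,\eta\rangle+\tfrac L2\|\eta\|^2
&\ge g(\eta)-g(0)+\langle s,\eta\rangle &&\text{by (A2)(ii)}\\
&\ge g(W)-g(0)+\langle s,W\rangle &&\text{by convexity of $g$ and (2)}\\
&\ge G(W)-G(0)=-D .
\end{aligned}
$$

The last line uses the subgradient inequality $\psi(x)\ge\psi(x+W)-\langle s,W\rangle$. If $\|\eta\|\le1$, apply this chain to $t\eta\in T_x^*$ and divide by $t$. The result is $-\langle a+s,\eta\rangle\le D/t+Lt/2$. ∎

**Proof of Theorem 3.1.** Sum Lemma A.1(a), with $\tau=\alpha_n^{(i)}\le1$, over successive block updates. The values of $f$ telescope, so

$$
\sum_{n\ge1}w_nD_n\le\sum_{n\ge1}\sum_{i=1}^m\alpha_n^{(i)}D_n^{(i)}\le M.\tag{5}
$$

For a sequence $(X_n)$, write $\overline X:=A_N^{-1}\sum_{n\le N}w_nX_n$. This average is at least $\min_{n\le N}X_n$. Lemma A.1(c) and (5) give

$$
\hat r\,\overline E\le\frac{M}{tA_N}+\frac{mLt}2\qquad\text{for all }N\ge1\text{ and }t\in(0,1].\tag{6}
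$$

If $M=0$, then every $D_n$ and $\Delta_n$ vanishes. The lemma then gives $V_n^{(i)}=0$ and $E_n'=E_n=0$. So in (i) and (iii) we may assume $M>0$.

**(i)** Put $B=L+C$ and $u=\sqrt{2M/(\rho A_N)}$. The threshold on $A_N$ says that $t:=Lu/B\le1$. Since $\rho\le L$ and $mL^2\le B^2$, inequality (6) yields

$$
\hat r\,\overline E\le\frac{\rho Bu}{2L}+\frac{mL^2u}{2B}\le Bu .
$$

**(ii)** By (5) and $\inf_nw_n>0$, we have $D_n\to0$. Lemma A.1(b) then gives $V_n^{(j)}\to0$ for all $j$. Fix $i$, and write $x_n=\theta_{n-1}^{(i)}$ and $a_n=\operatorname{grad}\varphi_n^{(i)}(x_n)$. Since $s_n^{(i)}=0$, letting $n\to\infty$ and then $t\to0$ in Lemma A.1(c) gives $\chi_{x_n}(a_n)\to0$.

Let $\boldsymbol\theta_{n-1}\to\boldsymbol\theta_\infty\in\boldsymbol\Theta$ along a subsequence. By continuity of the retraction, $\boldsymbol\theta_n\to\boldsymbol\theta_\infty$ along the same subsequence. Along it, therefore, $x_n\to x:=\theta_\infty^{(i)}$ and $a_n\to a:=\operatorname{grad}_i\varphi(\boldsymbol\theta_\infty)$.

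The differential of $(z,\eta)\mapsto(z,\operatorname{Rtr}_z(\eta))$ at $(x,0)$ is block triangular with identity diagonal blocks. By the inverse function theorem, this map has a smooth local inverse $(z,y)\mapsto(z,\ell_z(y))$ on $U\times U$, for some open neighborhood $U$ of $x$. It satisfies $\ell_x(x)=0$ and $\mathrm D\ell_x(x)=\mathrm{id}$. Shrink $U$ so that $\|\ell_z(y)\|\le1$ and $d(z,y)\le r_0/2$ on $U\times U$.

For $y\in U\cap\Theta^{(i)}$ and $x_n\in U$, we then have $\ell_{x_n}(y)\in T_{x_n}^*$. Hence, along the subsequence,

$$
\langle a,\ell_x(y)\rangle=\lim\,\langle a_n,\ell_{x_n}(y)\rangle\ge-\lim\chi_{x_n}(a_n)=0 .
$$

Given a smooth curve $\gamma$ in $\Theta^{(i)}$ starting at $x$, take $y=\gamma(t)$, divide by $t$ and let $t\downarrow0$. This gives $\langle a,\gamma'(0)\rangle\ge0$.

**(iii)** Put $B=L+C+L'$, $v=\sqrt{M'/(\rho A_N)}$ and $Q_n=\sum_j\|V_n^{(j)}\|^2$. Lemma A.1(b) and (5) give

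$$
\overline Q\le\frac{4\big(M+\alpha m\sum_n\Delta_n\big)}{\rho A_N}\le v^2 .
$$

By joint smoothness, the $i$th gradients in $E_n$ and $E_n'$ differ by at most $L'\sum_{j<i}\|V_n^{(j)}\|$. Since $\chi_x$ is $1$-Lipschitz, the Cauchy–Schwarz inequality gives

$$
\hat r(E_n'-E_n)\le L'\sum_{j=1}^m(m-j)\|V_n^{(j)}\|\le\kappa L'\sqrt{Q_n}.
$$

Average this using concavity of the square root, and apply (6) with $t=\min\{1,v/\sqrt m\}$:

$$
\hat r\,\overline{E'}\le\max\Big\{\frac M{A_N},\ \frac{\sqrt m\,M}{vA_N}\Big\}+\Big(\tfrac12\sqrt m\,L+\kappa L'\Big)v .
$$

The threshold on $A_N$ is equivalent to $M/A_N\le(\rho/L)Bv$, so the first entry of the maximum is at most $Bv$. Since $M\le M'/6$, the second entry is at most $\sqrt m\,\rho v/6\le Bv$. The last term is at most $Bv$ by the choice of $C$. Thus $\hat r\,\overline{E'}\le2Bv$, which is the stated bound.

Finally, suppose $w_n\ge\underline\alpha>0$ for all $n$, so that $A_N\ge\underline\alpha N$. Every

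$$
N\ge\frac{M'}{\rho\,\underline\alpha}\max\Big\{1,\ \frac{4B^2}{\hat r^2\varepsilon^2}\Big\}
$$

meets the threshold and gives $\min_{n\le N}E_n'\le\varepsilon$. Since $M'\le10M$, this proves $N_\varepsilon=O(\varepsilon^{-2})$. ∎
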